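# Optimal Pattern Estimation by Counting and Sampling Star Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

The *pattern* of a sample records which observations are equal and forgets their names. Predicting it is the problem behind Good–Turing estimation and compression over unknown alphabets. As Bhattacharyya, Gayen, George John, Sen and Vinodchandran do for Bayes nets, we run exponential weights over exponentially many experts, and implement it by counting and sampling.

We show that the minimax regret for patterns of $n$ i.i.d. observations is $\Theta(n^{1/3})$, and that a randomized polynomial-time sequential estimator attains it. The order was known only up to logarithmic factors, and the efficient estimator of Orlitsky, Santhanam and Zhang guarantees $O(n^{2/3})$. For hidden Markov models with $d$ states, we show that the minimax regret is $\Theta(n^{d/(d+2)})$, improving the upper bound $O(n^{d/(d+1)})$. We also compute an $\exp(-O(n^{1/3}))$-approximate profile maximum likelihood distribution in polynomial time.

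## 1 Introduction

Words in a text, species in a survey and variants in a genome come from alphabets that are unknown and often larger than the sample. Since the work of Good and Turing [14], such data have been modelled through their repetitions. The pattern of a sequence replaces each symbol by the rank of its first appearance, so that *mississippi* becomes $12332332442$. To predict the next entry of a pattern is to assign a probability to each symbol seen so far, and to the event that a new symbol appears.

*This paper asks how well patterns can be predicted, and whether the best guarantee can be met efficiently.* Orlitsky, Santhanam and Zhang [22, 23] compare an estimator's log loss on each pattern with that of the best i.i.d. source for that pattern. They proved that some pattern of length $n$ forces regret $\Omega(n^{1/3})$. They also gave an efficient estimator with regret $O(n^{2/3})$ and a superpolynomial-time estimator with regret $O(\sqrt n)$. Acharya, Das, Jafarpour, Orlitsky and Suresh [2] later showed that regret $n^{1/3}\,\mathrm{polylog}\,n$ is possible when computation is ignored. This left two questions: the exact order of the regret, and whether a polynomial-time estimator can reach it.

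In online learning, the standard way to compete with a class of sources is to discretize it and combine the resulting *experts* by exponential weights. Here there are $\exp(\Omega(n^{1/3}))$ essentially different experts. Moreover, the probability that just one of them gives to a pattern is a permanent.

Bhattacharyya et al. [9] met the first of these obstacles in learning Bayes nets. They observed that the total weight of their experts is a weighted count of arborescences or acyclic orientations. Counting and sampling these structures gives both an improper learner, which outputs a mixture, and a proper learner, which outputs one expert. We also implement exponential weights by counting and sampling, but for unknown alphabets, which their paper does not consider. The structures that arise are star forests, which join each observed symbol to one of a few frequency types.

## 2 Our Results

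Formal definitions are in Section 6. Logarithms are natural. For a source $P$, write $P(\psi)$ for the probability that its first $n$ outputs have pattern $\psi$. The *minimax regret*, or worst-case pattern redundancy, of a class $\mathcal C$ is
$$R_n(\mathcal C)=\min_Q\ \max_{\psi}\ \sup_{P\in\mathcal C}\ \ln\frac{P(\psi)}{Q(\psi)},$$
where $Q$ ranges over distributions on patterns of length $n$. Let $\mathcal H_d$ be the class of hidden Markov models with $d$ states, an arbitrary initial distribution and transition matrix, and arbitrary discrete emission distributions. Thus $\mathcal H_1$ is the class of all discrete i.i.d. sources. Throughout, $d$ is fixed, and implicit constants depend only on $d$.

| Task | Guarantee | Polynomial time? |
|---|---|---|
| Sequential estimation, i.i.d. sources | regret $\Theta(n^{1/3})$ | Yes |
| Hidden Markov sources, $d$ states | regret $\Theta(n^{d/(d+2)})$ | Not claimed for $d\ge2$ |
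| Profile maximum likelihood, $d$ samples | factor $\exp(-O(n^{d/(d+2)}))$ | Yes |

*Table 1: Summary of results.*

**Sequential estimation.** A sequential estimator gives a distribution for the next entry of the pattern at every step. We write $\widehat P(\psi)$ for the product of the probabilities it gives to the entries of $\psi$.

**Theorem 2.1.** *There are an absolute constant $C$ and a randomized sequential estimator with the following properties. Given $\delta\in(0,1)$, it makes its $m$-th prediction in time $\mathrm{poly}(m,\log(1/\delta))$. With probability at least $1-\delta$ over its coins,*
$$\ln\frac{p(\psi)}{\widehat P(\psi)}\le C\,n^{1/3}$$
*holds simultaneously for all $n$, all patterns $\psi$ of length $n$, and all discrete i.i.d. sources $p$.*

The estimator needs neither the horizon nor a bound on the alphabet size. Its regret is optimal up to the constant, by the case $d=1$ of the next theorem.

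**Hidden Markov sources.** Dhulipala and Orlitsky [12] bounded $R_n(\mathcal H_d)$ by counting $d$-dimensional integer partitions, which gives $O(n^{d/(d+1)})$. We determine the order.

**Theorem 2.2.** *For every fixed $d\ge1$, $R_n(\mathcal H_d)=\Theta(n^{d/(d+2)})$.*

**Profile maximum likelihood.** A profile maximum likelihood (PML) distribution maximizes $p(\psi)$ for the observed pattern [21]. It yields one plug-in estimator for many symmetric properties [4]. The version for $d$ samples maximizes over tuples $p=(p_1,\dots,p_d)$ on a common alphabet, and is used to estimate divergences [1, 11].

**Theorem 2.3.** *There is a randomized algorithm that takes the joint pattern $\psi$ of $d$ samples of total size $n$, runs in expected time $\mathrm{poly}(n)$, and outputs a tuple $\widehat p$ of finitely supported distributions. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
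$$\widehat p(\psi)\ \ge\ \delta\,\exp\!\big(-O(n^{d/(d+2)})\big)\,\sup_p p(\psi).$$

For one sample, this improves the factor $\exp(-O(\sqrt n\log n))$ of [6]. For two samples, it lowers the exponent $\widetilde O(n^{4/5})$ of [11] to $O(\sqrt n)$.

**Remark 2.4.** The running times are polynomials of large degree. We do not claim that the approximation factor in Theorem 2.3 is the best possible in polynomial time.

**Why worst-case regret?** A guarantee for every pattern holds however the data were generated. It also bounds the KL divergence from the true pattern distribution to the estimator. Together with the $\Omega(n^{1/3})$ lower bound of [3], our bound therefore shows that the expected pattern redundancy of i.i.d. sources is also $\Theta(n^{1/3})$.

## 3 Our Techniques

**Experts outside the class.** If the sample size is made Poisson, the frequency of a symbol $x$ is an independent Poisson variable with rate $\lambda_x=np(x)$. Suppose we round rates near $\lambda$ to a grid of spacing $\kappa\sqrt\lambda$. This loses about $\kappa^2$ per symbol. Balancing that loss against the size of the grid gives a comparable cost at each of the logarithmically many scales of $\lambda$, so a logarithmic factor remains.

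We discretize the frequencies instead. We cut the integers near $\lambda$ into blocks of length about $\kappa\sqrt\lambda$. On each block, we bound every Poisson law by a nonnegative combination of three fixed distributions, called *types*. The loss per symbol falls to about $\kappa^3$. Longer blocks are then affordable at small scales, and the cost becomes summable over scales.

An expert is an urn with a prescribed number of species of each type. It is not an i.i.d. source, so the resulting learner is improper.

**Counting star forests.** The total weight of the urn experts is a sum over all ways to attach the observed symbols to types. Each attachment is a star forest, and a star with $N$ leaves contributes a factor $N!$. This weighted count is a known multiple of the volume of a polytope, so it can be approximated efficiently. Volume computation plays the role that the matrix-tree theorem plays in [9].

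> **Algorithm 1: exponential weights for patterns, with horizon $n$.** At each step:
> 1. List the one-step continuations of the observed pattern.> 2. Estimate the total expert weight of each continuation by counting star forests (Lemma 8.2).
> 3. Predict in proportion to these estimates.

**From a mixture to one distribution.** The proper learner of [9] draws a single expert according to its weight. We do the same for PML, using genuine distributions as the experts and a Poisson process of rates as the prior. The types show that some such prior gives the observed pattern nearly its maximum likelihood. The best prior is found by concave maximization.

> **Algorithm 2: profile maximum likelihood.**
> 1. Approximately maximize the function $\Lambda(\nu)$ of Section 10 over intensities $\nu$ on a grid of rates.
> 2. Attach each observed symbol to a rate, and add unseen symbols, by sampling from the posterior (Lemma 10.3).
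> 3. Normalize the rates and return the result.

## 4 Related Works

Table 2 compares guarantees for i.i.d. patterns. Earlier results are quoted from memory and only for context, and very recent work may be missing. Apart from textbook facts, the proofs rely only on Theorem 6.3.

| Work | Regret | Every pattern? | Efficient and sequential? |
|---|---|---|---|
| [22, 23] | $O(n^{2/3})$ | Yes | Yes |
| [22, 23] | $O(n^{1/2})$ | Yes | No |
| [5] | $\widetilde O(n^{1/2})$ | In expectation | Yes |
| [3] | $\widetilde O(n^{1/3})$ | In expectation | No |
| [2] | $\widetilde O(n^{1/3})$ | Yes | No |
| This paper | $O(n^{1/3})$ | Yes | Yes |

*Table 2: Comparison with earlier estimators.*

The closest works are [2, 3], from which we take Poissonization and discretization on the scale $\sqrt\lambda$. Han, Niles-Weed, Shen and Wu [16] showed that nonparametric maximum likelihood is optimal up to logarithmic factors for competitive distribution estimation. That is an efficient average-case counterpart of Theorem 2.1. Our lower bound is a variant of the arguments in [12, 23] and is included for completeness.

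**Computing PML.** Charikar, Shiragur and Sidford [11] obtained the factor $\exp(-\widetilde O(n^{2d/(2d+1)}))$ by a convex relaxation. For $d=1$, Anari, Charikar, Shiragur and Sidford [6] improved it to $\exp(-O(\sqrt n\log n))$. In [7] they obtained $\exp(-O(r\log n))$ for patterns with $r$ distinct frequencies, which is better than our bound when $r$ is small.

The exponent $1/3$ already appears in the statistical analysis of Han and Shiragur [17] and in its efficient implementation by Charikar, Jiang, Shiragur and Sidford [10]. The latter competes with distributions whose probabilities lie on a prescribed grid. Theorem 2.3 competes with all distributions and has no logarithmic factor in its exponent. Its concave program is a form of the Kiefer–Wolfowitz estimator [20].

**Other ingredients.** Local polynomial approximation of Poisson probabilities underlies local moment matching [15]. Kalai and Vempala [19] implemented exponential weights by sampling from a convex body. Barvinok [8] expressed weighted counts as integrals over a simplex. The auxiliary time variable in Section 8 is standard in Bayesian nonparametrics [18].

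## 5 Open Problems

- Is there a deterministic or nearly linear-time estimator with regret $O(n^{1/3})$ on every pattern?
- Can the regret in Theorem 2.2 be attained in polynomial time for $d\ge2$? Our proof sums over all hidden state sequences.
- Does $R_n(\mathcal H_1)/n^{1/3}$ converge, and to what limit?
- Can PML be approximated within $\exp(-n^{o(1)})$ in polynomial time?

**Organization of the paper.** Section 6 fixes notation and gives the counting subroutine. Section 7 constructs the experts and bounds their regret. Section 8 proves Theorem 2.1. Section 9 gives the lower bound, completing Theorem 2.2. Section 10 proves Theorem 2.3.

## 6 Preliminaries

Let $\mathrm{poi}(\lambda,j)=e^{-\lambda}\lambda^j/j!$, with $0^0=1$. For vectors with $d$ nonnegative coordinates, write
$$|\lambda|=\sum_c\lambda_c,\qquad f!=\prod_c f_c!,\qquad \pi_\lambda(f)=\prod_c\mathrm{poi}(\lambda_c,f_c).$$

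**Fact 6.1.** *For an integer $j\ge1$ and $\lambda>0$,*
$$\frac1{e\sqrt j}\le\mathrm{poi}(j,j)\le\frac1{\sqrt j},\qquad \mathrm{poi}(\lambda,j)\le\mathrm{poi}(j,j)\,e^{-(\sqrt j-\sqrt\lambda)^2}.$$

The first part follows from Stirling's bounds. The second follows from $j\ln(j/\lambda)\ge2j-2\sqrt{j\lambda}$.

### 6.1 Patterns

Fix a state sequence $z\in[d]^n$, in which state $c$ occurs $n_c$ times. Given distributions $p=(p_1,\dots,p_d)$ on an alphabet $\mathcal X$, draw $X_t\sim p_{z_t}$ independently. This describes $d$ samples of sizes $n_1,\dots,n_d$.

The pattern $\psi$ partitions $[n]$ into $k$ classes of equal symbols. The *frequency vector* $f_v$ of class $v$ counts its positions in each state. It lies in $\Omega=\{0,\dots,n\}^d\setminus\{0\}$, and $\sum_v|f_v|=n$. With $\sigma$ ranging over injections $[k]\to\mathcal X$,
$$p(\psi)=\sum_\sigma\prod_{v,c}p_c(\sigma(v))^{f_{v,c}}.$$
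This is continuous in total variation distance, so in upper bounds we may assume that $\mathcal X$ is finite.

For a finite family $\boldsymbol\lambda=(\lambda_x)$ of rate vectors, define
$$L(\boldsymbol\lambda)=\sum_\sigma\ \prod_v\pi_{\lambda_{\sigma(v)}}(f_v)\prod_{x\notin\operatorname{im}\sigma}e^{-|\lambda_x|},\qquad \gamma_\psi=\frac{\prod_vf_v!}{\prod_cn_c!}.$$
If $\lambda_{x,c}=t_c\,p_c(x)$, expanding the definitions gives
$$\gamma_\psi L(\boldsymbol\lambda)=p(\psi)\prod_c\mathrm{poi}(t_c,n_c).\tag{1}$$
The product on the right is at most $1$. When $t_c=n_c$ for all $c$, it is at least $(e\sqrt n)^{-d}$.

### 6.2 Online Learning

Under log loss, exponential weights with learning rate $1$ and prior $\alpha$ gives a sequence the probability $\sum_E\alpha(E)E(\psi)$. Its regret against an expert $E$ is therefore at most $\ln(1/\alpha(E))$. We also use Shtarkov's identity [24]:
$$R_n(\mathcal C)=\ln\sum_\psi\sup_{P\in\mathcal C}P(\psi).\tag{2}$$

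### 6.3 Counting Star Forests

**Definition 6.2.** A *star forest* with leaves $[k]$ and centres $I$ is a map $\tau:[k]\to I$. Its degrees are $N_i(\tau)=|\tau^{-1}(i)|$. For a nonnegative matrix $M$ indexed by $[k]\times I$, let
$$Z(M)=\sum_\tau\ \prod_vM_{v,\tau(v)}\prod_iN_i(\tau)!.$$

**Theorem 6.3** (Dyer, Frieze and Kannan [13]). *The volume of a bounded, full-dimensional polytope given by rational inequalities can be approximated within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

**Lemma 6.4.** *The same guarantee holds for $Z(M)$, for any nonnegative rational matrix $M$ with no zero row.*

*Proof.* Consider the polytope
$$K=\Big\{(w,y)\in\mathbb R_{\ge0}^I\times\mathbb R_{\ge0}^k:\ \sum_iw_i\le1,\ \ y_v\le\sum_iM_{v,i}w_i\text{ for all }v\Big\}.$$
Its volume is the integral of $\prod_v\sum_iM_{v,i}w_i$ over the simplex $\{w\ge0:\sum_iw_i\le1\}$. Expand the product. By the Dirichlet integral, a monomial $\prod_iw_i^{N_i}$ of degree $k$ integrates to $\prod_iN_i!/(k+|I|)!$. Hence $Z(M)=(k+|I|)!\,\mathrm{vol}(K)$. ∎

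## 7 Regret Bounds for Patterns

Put $S=n^{1/(d+2)}$, so that $n/S^2=S^d=n^{d/(d+2)}$. We first construct the types, then define the experts and bound their regret.

### 7.1 Discretization

We begin in one dimension. For $1\le s\le\sqrt n$, *window $s$* is the set $\{s^2,\dots,s^2+2s\}\cap[n]$. Set
$$\kappa_s=\min\{1,(s/S)^{2/3}\},\qquad \ell_s=\lfloor s\kappa_s\rfloor.$$
Cut window $s$ into blocks of $\ell_s+1$ consecutive integers, of which the last may be shorter. There are at most $(2s+1)/(\ell_s+1)+1\le4/\kappa_s$ blocks.

A singleton block has one type, the point mass. On a block $\{a,\dots,a+\ell\}$ with $\ell\ge1$, write $u=(j-a)/\ell$. The types of this block are the functions
$$\mathrm{poi}(s^2,j)\,(1-u)^2,\qquad \mathrm{poi}(s^2,j)\,2u(1-u),\qquad \mathrm{poi}(s^2,j)\,u^2,$$
restricted to the block and normalized to be probability distributions. A function that vanishes on the whole block is omitted. There are at most $3n$ types in all, and every $j\in[n]$ is in the support of one of them.

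**Lemma 7.1.** *For each $\lambda\in[0,n]$, there are a nonnegative combination $g_\lambda$ of these types and numbers $e_s\ge0$ such that*
$$\mathrm{poi}(\lambda,j)\le g_\lambda(j)\le\mathrm{poi}(\lambda,j)+\sum_se_s\,\mathrm{poi}(s^2,j)\qquad\text{for all }j\in[n],$$
*and $\sum_se_s=O(\min\{1,\lambda/S^2\})$.*

*Proof.* The case $\lambda=0$ is trivial. Fix a window $s$. On it, let $r(j)=\mathrm{poi}(\lambda,j)/\mathrm{poi}(s^2,j)$, and let $\rho_s$ be the maximum of $r$.

*Approximation on a block.* On a singleton block, take $g_\lambda(j)=\mathrm{poi}(\lambda,j)$. On any other block,
$$r(j)=r(a)e^{\theta u},\qquad\text{where }\theta=\ell\ln(\lambda/s^2).$$

If $|\theta|\le1$, let $h(u)=1+\theta u+\theta^2u^2/2+|\theta|^3/2$. The remainder in the quadratic Taylor expansion of $e^{\theta u}$ has absolute value at most $e|\theta|^3/6\le|\theta|^3/2$. Thus
$$e^{\theta u}\le h(u)\le e^{\theta u}+|\theta|^3\qquad(0\le u\le1).$$
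In the basis $(1-u)^2$, $2u(1-u)$, $u^2$, the coefficients of $h$ are $1$, $1+\theta/2$ and $1+\theta+\theta^2/2$, each increased by $|\theta|^3/2$. All three are positive. Take $g_\lambda(j)=r(a)h(u)\,\mathrm{poi}(s^2,j)$.

If $|\theta|>1$, take $g_\lambda(j)=\rho_s\,\mathrm{poi}(s^2,j)$. This is a nonnegative combination of types because the three basis polynomials sum to $1$.

In every case the required inequalities hold with
$$e_s=\rho_s\min\big\{1,\ \ell_s^3\,|\ln(\lambda/s^2)|^3\big\}.$$

*The size of $\rho_s$.* For $j$ in window $s$, Fact 6.1 gives
$$\mathrm{poi}(s^2,j)\ge\frac1{es}\prod_{l=1}^{2s}\Big(1+\frac l{s^2}\Big)^{-1}\ge\frac{e^{-4}}s,\qquad \mathrm{poi}(\lambda,j)\le\frac1s\,e^{-(\sqrt j-\sqrt\lambda)^2}.$$
Put $\Delta_s=|\sqrt\lambda-s|$. Then $\rho_s\le e^4\exp(-(\Delta_s-1)_+^2)$, where $t_+=\max\{t,0\}$. At most two indices $s$ have $\Delta_s$ in any half-open unit interval. Hence
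$$\sum_s(1+\Delta_s)^8\rho_s=O(1).\tag{3}$$
In particular, $\sum_se_s=O(1)$.

*Rates $\lambda\ge1$.* Let $\mu=\min\{s,\sqrt\lambda\}\ge1$. Then $s\le\mu(1+\Delta_s)$ and $|\ln(\lambda/s^2)|\le2\Delta_s/\mu$. Therefore
$$\ell_s|\ln(\lambda/s^2)|\le2\kappa_s(1+\Delta_s)^2,\qquad \kappa_s^3\le\frac{s^2}{S^2}\le\frac{\lambda(1+\Delta_s)^2}{S^2}.$$
So $e_s\le8(\lambda/S^2)(1+\Delta_s)^8\rho_s$, and (3) gives $\sum_se_s=O(\lambda/S^2)$.

*Rates $\lambda<1$.* For $j\ge1$ we have $\mathrm{poi}(\lambda,j)\le e\lambda\,\mathrm{poi}(1,j)$, so $\rho_s\le e^5\lambda e^{-(s-1)^2}$. Also, $e_s=0$ unless $\ell_s\ge1$, and $\ell_s\ge1$ implies $s^5\ge S^2$. Consequently
$$\sum_se_s\le\frac{e^5\lambda}{S^2}\sum_{s\ge1}s^5e^{-(s-1)^2}=O(\lambda/S^2).\qquad∎$$

To pass to $d$ dimensions, adjoin the point mass at $0$ to the one-dimensional types. Give it *cost* $0$, and give a type from window $s$ cost $s^2$.

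Let $I$ index all products of $d$ such types, except the point mass at the zero vector. For $i\in I$, let $b_i$ be the product distribution on $\Omega$, and let $a_i\ge1$ be the sum of the costs of its factors. Thus $|f|\ge a_i$ whenever $b_i(f)>0$. Put
$$q_i=e^{-a_i/S^2}.$$

**Lemma 7.2.** *The types have the following properties.*

*(i) $\sum_{i\in I}\ln\frac1{1-q_i}=O(S^d)$.*

*(ii) For each $\lambda\in[0,n]^d$, there are weights $w_i(\lambda)\ge0$ and a finitely supported measure $\eta_\lambda$ on $[0,n]^d$, of mass $O(|\lambda|/S^2)$, such that*
$$\pi_\lambda(f)\le\sum_iw_i(\lambda)b_i(f)\le\pi_\lambda(f)+\int\pi_r(f)\,d\eta_\lambda(r)\qquad\text{for all }f\in\Omega.$$

*Proof.* (i) For an integer $h\ge1$, let $T_h$ be the sum of $\exp(-h\cdot\mathrm{cost}/S^2)$ over the nonzero one-dimensional types. Window $s$ has at most $12/\kappa_s$ types. Comparing a decreasing sum with an integral,
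$$T_h\le12\sum_{s\ge1}\big(1+(S/s)^{2/3}\big)e^{-hs^2/S^2}\le12S\int_0^\infty(1+y^{-2/3})e^{-hy^2}\,dy=O(Sh^{-1/6}).$$
It follows that
$$\sum_iq_i^h=(1+T_h)^d-1\le d\,T_h(1+T_1)^{d-1}=O(S^dh^{-1/6}).$$
Divide by $h$ and sum over $h$, using $\ln\frac1{1-q}=\sum_hq^h/h$.

(ii) Apply Lemma 7.1 in each coordinate $c$, and extend $g_{\lambda_c}$ by $g_{\lambda_c}(0)=e^{-\lambda_c}$. On $\Omega$, the product $\prod_cg_{\lambda_c}(f_c)$ is a nonnegative combination of the $b_i$, and it is at least $\pi_\lambda(f)$.

Let $\mu_c$ consist of a unit mass at $\lambda_c$ together with mass $e_s$ at each $s^2$. The same product is at most $\int\pi_r(f)\,d(\mu_1\otimes\dots\otimes\mu_d)(r)$. Define $\eta_\lambda$ by removing a unit mass at $\lambda$ from this product measure. Each $\mu_c$ has mass $1+O(\min\{1,\lambda_c/S^2\})$, so $\eta_\lambda$ has mass $O(|\lambda|/S^2)$. ∎

Summing the upper bound in (ii) over $f\in\Omega$ gives
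$$\sum_iw_i(\lambda)\le1-e^{-|\lambda|}+O(|\lambda|/S^2).\tag{4}$$

### 7.2 Urn Experts

**Definition 7.3.** For $N\in\mathbb Z_{\ge0}^I$, the *urn expert* $E_N$ creates $N_i$ species of type $i$. Each species independently draws a frequency vector from the distribution of its type. If these vectors sum to $(n_1,\dots,n_d)$, the expert places the individuals of each state $c$ uniformly at random in the positions with that state, and outputs the pattern. Otherwise it outputs nothing.

Suppose the frequencies have been drawn, and fix a bijection from species to the classes of $\psi$ that preserves frequencies. The shuffle realizes this bijection with probability $\gamma_\psi$. Grouping bijections by the type assigned to each class gives
$$E_N(\psi)=\gamma_\psi\sum_{\tau:\,N(\tau)=N}\ \prod_iN_i!\ \prod_vb_{\tau(v)}(f_v).\tag{5}$$

We use independent geometric priors on the multiplicities:
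$$\alpha(N)=\prod_i(1-q_i)q_i^{N_i},\qquad Q(\psi)=\sum_N\alpha(N)E_N(\psi).$$
Then $\sum_\psi Q(\psi)\le1$.

Call a star forest $\tau$ *feasible* if $\prod_vb_{\tau(v)}(f_v)>0$. A feasible forest satisfies $\sum_ia_iN_i(\tau)\le\sum_v|f_v|=n$. By Lemma 7.2(i), it follows that
$$\alpha(N(\tau))\ge e^{-n/S^2}\prod_i(1-q_i)\ge e^{-O(S^d)}.\tag{6}$$

**Theorem 7.4.** *For every state sequence $z$, tuple $p$ and pattern $\psi$ of length $n$,*
$$p(\psi)\le e^{O(S^d)}\,Q(\psi).$$

*Proof.* Let $\lambda_{x,c}=n_cp_c(x)$, so that $\sum_x|\lambda_x|=n$. Consider the polynomial
$$G(\xi)=\prod_x\Big(e^{-|\lambda_x|}+\sum_iw_i(\lambda_x)\xi_i\Big),$$
and write $G_N$ for its coefficient of $\prod_i\xi_i^{N_i}$.

In $L(\boldsymbol\lambda)$, replace each factor $\pi_\lambda(f)$ by its upper bound $\sum_iw_i(\lambda)b_i(f)$, and expand. For a fixed forest $\tau$ with degrees $N$, an injection $\sigma$ selects disjoint sets of $N_i$ symbols, one for each $i$. Each such selection arises from $\prod_iN_i!$ injections. Hence
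$$L(\boldsymbol\lambda)\le\sum_\tau G_{N(\tau)}\prod_iN_i(\tau)!\ \prod_vb_{\tau(v)}(f_v).\tag{7}$$

The coefficients of $G$ are nonnegative, so (4) gives
$$G_N\le G(1,\dots,1)\le\prod_x\big(1+O(|\lambda_x|/S^2)\big)\le e^{O(S^d)}.$$
Only feasible forests contribute to (7). By (5) and (6), $\gamma_\psi L(\boldsymbol\lambda)\le e^{O(S^d)}Q(\psi)$. Finally apply (1), and note that $(e\sqrt n)^d\le e^{O(S^d)}$. ∎

### 7.3 Hidden Markov Sources

*Proof of the upper bound in Theorem 2.2.* Group the state sequences $z$ by their first state and their transition counts. There are at most $dn^{d^2}$ groups. Each Markov chain gives equal probability to all members of a group, and this probability is at most the reciprocal of the group's size. Thus $\sum_z\sup_PP(z)\le dn^{d^2}$.

For each $z$, Theorem 7.4 gives $\sum_\psi\sup_pp(\psi\mid z)\le e^{O(S^d)}$. Therefore
$$\sum_\psi\sup_{P\in\mathcal H_d}P(\psi)\le\sum_z\Big(\sup_PP(z)\Big)\sum_\psi\sup_pp(\psi\mid z)\le dn^{d^2}e^{O(S^d)}.$$
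The bound follows from (2). ∎

## 8 Efficient Sequential Estimation

In this section $d=1$, so $S=n^{1/3}$ and $|I|\le3n$. We first fix the horizon $n$.

### 8.1 Computing the Total Weight

Draw $N$ from $\alpha$ and create the species of Definition 7.3. Now shuffle all their individuals, whatever their total number. For a pattern $\psi$ of length $m\le n$, let $\overline Q(\psi)$ be the probability that the resulting pattern begins with $\psi$. Two inequalities follow:
$$\sum_{\psi'}\overline Q(\psi')\le\overline Q(\psi),\qquad \overline Q(\psi)\ge e^{-O(S)}\,p(\psi)\quad\text{for every }p.\tag{8}$$
In the first, $\psi'$ ranges over the one-step continuations of $\psi$. The second is Theorem 7.4 summed over all extensions of $\psi$ to length $n$.

For $t\in(0,1)$, define
$$b_i^t(f)=\sum_{j\ge f}b_i(j)\binom jf t^f(1-t)^{j-f},\qquad h_i(t)=\sum_{f\ge1}b_i^t(f),\qquad D_i(t)=1-q_i+q_ih_i(t).$$

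**Lemma 8.1.** *Let $\psi$ have length $m\ge1$ and class sizes $f_1,\dots,f_k$. Put $M^t_{v,i}=q_ib_i^t(f_v)/D_i(t)$. Then*
$$\overline Q(\psi)=\int_0^1\frac mt\,A_t\,dt,\qquad\text{where}\quad A_t=\frac{\prod_vf_v!}{m!}\ Z(M^t)\prod_i\frac{1-q_i}{D_i(t)}.$$

*Proof.* Carry out the shuffle by giving the individuals independent uniform arrival times in $[0,1]$. A species of type $i$ has $f$ arrivals by time $t$ with probability $b_i^t(f)$. The probability that exactly $l$ species of this type have appeared by time $t$ is
$$\sum_{N\ge l}(1-q_i)q_i^N\binom Nl h_i^l(1-h_i)^{N-l}=\frac{1-q_i}{D_i}\Big(\frac{q_ih_i}{D_i}\Big)^l.$$
Given this number, their frequencies at time $t$ are independent with law $b_i^t(\cdot)/h_i$ on the positive integers. Different types are independent, and the individuals that have arrived are in uniformly random order. The calculation in (5) now shows that $A_t$ is the probability that exactly $m$ individuals have arrived by time $t$ and that they form the pattern $\psi$.

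The sorted arrival times are independent of the order of arrival. If there are $T\ge m$ individuals, the $m$-th arrival time has density $\frac mt\binom Tm t^m(1-t)^{T-m}$. This is $m/t$ times the probability of exactly $m$ arrivals by time $t$. Hence $(m/t)A_t$ is the joint density of the event that the pattern begins with $\psi$ and of the $m$-th arrival time. Integrate over $t$. ∎

**Lemma 8.2.** *For a pattern $\psi$ of length at most $n$, one can approximate $\overline Q(\psi)$ within a factor $e^{\pm\varepsilon}$, with probability at least $1-\delta$, in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.*

*Proof.* Substitute $t=1/(1+e^{-y})$. Then $\overline Q(\psi)=\int_{\mathbb R}F(y)\,dy$, where $F(y)=m(1-t)A_t>0$.

*Smoothness.* For $0\le a,b\le n$, the logarithmic derivative of $t^a(1-t)^b$ with respect to $y$ has absolute value at most $n$. Positive linear combinations inherit this bound. It therefore applies to each $D_i$ and to each $b_i^t(f)$ that is not identically zero. By Lemma 8.1,
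$$|(\ln F)'|\le1+n|I|+2nk\le6n^2.$$

*Tails.* The integral over $|y|>Y$ is at most the probability that some individual arrives at such a time. The expected number of individuals is at most
$$n\sum_i\frac{q_i}{1-q_i}\le n\,|I|\,S^2\le3n^3.$$
So the tails contribute at most $6n^3e^{-Y}$. On the other hand, (8) with $p$ uniform on $n$ symbols gives $\overline Q(\psi)\ge e^{-O(S)}n^{-n}$. Some $Y=O(n\log(2n)+\log(1/\varepsilon))$ therefore makes the relative error from the tails at most $\varepsilon/10$.

*Evaluation.* By the smoothness bound, a Riemann sum on $[-Y,Y]$ with step $\varepsilon/(60n^2)$ is accurate within a factor $e^{\pm\varepsilon/10}$. It has polynomially many terms. We estimate each term by Lemma 6.4 and take a union bound. The polynomial $Z$ is homogeneous of degree $k$ with nonnegative coefficients, so it suffices to compute the entries of $M^t$ within a factor $e^{\pm\varepsilon/(10n)}$. Their nonzero values lie between $e^{-\mathrm{poly}(n,Y)}$ and $\mathrm{poly}(n)$, so polynomially many bits suffice. ∎

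### 8.2 Learning Guarantees

*Proof of Theorem 2.1.* For horizon $n$, run Algorithm 1 with estimates of $\overline Q$ that are accurate within $e^{\pm1/n}$. If any estimate is not positive, predict uniformly.

Write $\psi^j$ for the prefix of $\psi$ of length $j$. When the estimates are accurate, the first inequality of (8) shows that the $j$-th prediction gives the observed entry probability at least
$$e^{-2/n}\,\overline Q(\psi^j)/\overline Q(\psi^{j-1}).\tag{9}$$

To remove the horizon, define a forecaster $F_h$ for each $h\ge0$, with $n=2^h$. It uses Algorithm 1 at the steps $j$ with $n^{1/4}<j\le n$. At all other steps it predicts uniformly among the at most $j$ possible continuations. For a pattern $\psi$ of length $m\le n$, the ratios in (9) telescope. Since $\overline Q\le1$,
$$F_h(\psi)\ge n^{-n^{1/4}}\,e^{-2}\,\overline Q(\psi)\ge e^{-O(n^{1/3})}\,p(\psi).$$

Let $\widehat P$ be exponential weights over the forecasters $F_h$, with prior $\beta_h=1/((h+1)(h+2))$. Choosing $h$ with $m\le2^h<2m$ gives
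$$\widehat P(\psi)\ge\beta_hF_h(\psi)\ge e^{-O(m^{1/3})}\,p(\psi).$$

Up to step $m$, all forecasters with $2^h\ge m^4$ predict uniformly. They can be treated as a single forecaster, because $\sum_{h\ge H}\beta_h=1/(H+1)$. The other $O(\log m)$ forecasters have horizons below $m^4$, so Lemma 8.2 gives polynomial running time.

Finally, there are at most $n^{n+1}$ nonempty patterns of length at most $n$. For horizon $n=2^h$, fix one random string and use it for every pattern, with failure probability $\delta\beta_h/n^{n+1}$ in Lemma 8.2. A union bound shows that all estimates, for all horizons and all patterns, are accurate with probability at least $1-\delta$. ∎

## 9 Lower Bound

*Proof of the lower bound in Theorem 2.2.* Let the hidden chain cycle deterministically through its $d$ states, so that $n_c\ge n_0=\lfloor n/d\rfloor$. For large $n$, let $K$ be the largest integer with $K^d(K+1)^2\le n_0/2$. Then $K=\Theta(n^{1/(d+2)})$.

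For $s\in[K]^d$, call the set $\prod_c\{s_c^2,\dots,s_c^2+2s_c\}$ a *cell*. From each cell choose either one vector or none. Add one more vector so that the total is $(n_1,\dots,n_d)$. Its coordinates are at least $n_0/2\ge(K+1)^2$, so it lies in no cell. Distinct choices thus give distinct multisets $\{f_x\}$ of frequency vectors, and hence disjoint sets of patterns.

For a given choice, take $p_c(x)=f_{x,c}/n_c$. The probability that every symbol $x$ has frequency vector exactly $f_x$ is
$$\frac{\prod_x\pi_{f_x}(f_x)}{\prod_c\mathrm{poi}(n_c,n_c)}\ge\prod_x\pi_{f_x}(f_x).$$
By Fact 6.1, the added vector contributes a factor of at least $(e\sqrt n)^{-d}$. For each cell, the same fact gives
$$\sum_{f\in\text{cell}}\pi_f(f)\ge\prod_c\frac{2s_c+1}{e(s_c+1)}\ge e^{-d}.$$
Summing over all choices,
$$\sum_\psi\sup_{P\in\mathcal H_d}P(\psi)\ge(e\sqrt n)^{-d}\,(1+e^{-d})^{K^d}.$$
By (2), $R_n(\mathcal H_d)=\Omega(n^{d/(d+2)})$. ∎

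## 10 Efficient Profile Maximum Likelihood

We return to general $d$, with the state sequence known and the pattern $\psi$ fixed. For a finitely supported measure $\nu$ on rate vectors, define
$$V(\nu)=\int(1-e^{-|r|})\,d\nu(r),\qquad \Lambda(\nu)=e^{-V(\nu)}\prod_v\int\pi_r(f_v)\,d\nu(r).$$
We will see that $\Lambda(\nu)$ is the total expert weight when the prior on $\boldsymbol\lambda$ is a Poisson process with intensity $\nu$. We first show that some intensity has nearly optimal weight.

**Lemma 10.1.** *Let $\lambda_{x,c}=n_cp_c(x)$ for a finitely supported tuple $p$. There is a finitely supported measure $\nu$ on $[0,n]^d$ with $V(\nu)=O(n)$ and $L(\boldsymbol\lambda)\le e^{O(S^d)}\Lambda(\nu)$.*

*Proof.* Put $W_i=\sum_xw_i(\lambda_x)$ and $V_0=\sum_x(1-e^{-|\lambda_x|})\le n$. By $1+t\le e^t$, the polynomial $G$ from Theorem 7.4 satisfies
$$G(\xi)\le\exp\Big(\sum_iW_i\xi_i-V_0\Big)\qquad(\xi\ge0).$$

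Fix $N$. If $W_i=0<N_i$ for some $i$, then $G_N=0$. Otherwise take $\xi_i=N_i/W_i$ when $N_i>0$, and $\xi_i=0$ when $N_i=0$. The inequality $G_N\prod_i\xi_i^{N_i}\le G(\xi)$ gives
$$G_N\le e^{-V_0}\prod_{i:N_i>0}(eW_i/N_i)^{N_i}.$$
For $j\ge1$, Fact 6.1 gives $j!\,(e/j)^j\le e\sqrt j\le(j+1)^2$. In both cases, therefore,
$$G_N\prod_iN_i!\le e^{-V_0}\prod_iW_i^{N_i}(N_i+1)^2.$$

Since $(j+1)q^j\le1+q+\dots+q^j\le1/(1-q)$, we have $\prod_i(N_i+1)\le1/\alpha(N)$. For feasible forests, this is at most $e^{O(S^d)}$ by (6). Substituting into (7), the sum over forests factorizes:
$$L(\boldsymbol\lambda)\le e^{O(S^d)}\,e^{-V_0}\prod_v\sum_iW_ib_i(f_v).$$

Let $\nu$ consist of a unit mass at each $\lambda_x$, together with $\sum_x\eta_{\lambda_x}$. Lemma 7.2(ii) gives $\sum_iW_ib_i(f)\le\int\pi_r(f)\,d\nu(r)$ and $V(\nu)\le V_0+O(S^d)$. Both claims follow. ∎

Let $\Gamma=\{r\in[0,n]^d:\ n^2r\in\mathbb Z^d,\ |r|\ge1/n\}$. This grid has polynomial size.

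**Lemma 10.2.** *In polynomial time one can find a measure $\widehat\nu$ on $\Gamma$, of mass $\mathrm{poly}(n)$, such that*
$$\gamma_\psi\Lambda(\widehat\nu)\ge e^{-O(S^d)}\sup_pp(\psi).$$

*Proof.* We first move the measure of Lemma 10.1 onto $\Gamma$. An atom at $0$ can be discarded. For an atom at $\lambda\ne0$, put $t=\max\{1,1/(n|\lambda|)\}$. Round each coordinate of $t\lambda$ up to a multiple of $n^{-2}$, obtaining $r\in\Gamma$. Move the atom to $r$ and divide its mass by $t$.

We have $|r|\le|\lambda|+(d+1)/n$ and $|\lambda|\le|r|\le(1+d/n)\,t|\lambda|$. For $f\ne0$, it follows that
$$\frac{\pi_r(f)}t\ge e^{-(d+1)/n}\,\pi_\lambda(f),\qquad \frac{1-e^{-|r|}}t\le\Big(1+\frac dn\Big)(1-e^{-|\lambda|}).$$
The first inequality uses $r\ge t\lambda$ coordinatewise and $t^{|f|}\ge t$. The second uses that $(1-e^{-x})/x$ is decreasing. Since $k\le n$ and $V(\nu)=O(n)$, the move reduces $\Lambda$ by at most a constant factor. By (1), it now suffices to maximize $\ln\Lambda$ over measures on $\Gamma$ up to an additive constant.

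In the variables $y_r=\nu_r(1-e^{-|r|})$,
$$\ln\Lambda=-\sum_ry_r+\sum_v\ln\sum_ry_r\,\frac{\pi_r(f_v)}{1-e^{-|r|}}.$$
This function is concave. Rescaling $y$ shows that a maximizer has $\sum_ry_r=k$. Adding $1/|\Gamma|$ to every coordinate lowers the value by at most $1$, so we may restrict attention to the box $[1/|\Gamma|,\,k+1]^\Gamma$.

On this box every partial derivative has absolute value at most $1+k|\Gamma|$. Projected gradient ascent therefore reaches additive error $1$ in polynomial time. Each resulting mass is at most $(k+1)/(1-e^{-1/n})=O(n^2)$. ∎

**Lemma 10.3.** *Let $\nu$ be a measure on $\Gamma$ with $\Lambda(\nu)>0$. Generate a family $\widehat{\boldsymbol\lambda}$ by the following independent choices.*

1. *For each class $v$, create one symbol, whose rate is $r$ with probability proportional to $\nu_r\pi_r(f_v)$.*
2. *For each $r\in\Gamma$, create a Poisson number of further symbols of rate $r$, with mean $\nu_re^{-|r|}$.*

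*Then $\Pr[L(\widehat{\boldsymbol\lambda})<\delta\Lambda(\nu)]\le\delta$ for every $\delta\in(0,1)$.*

*Proof.* Draw $\boldsymbol\lambda$ from the Poisson process with intensity $\nu$. Give each symbol of rate $r$ an independent count vector with law $\pi_r$. The numbers of symbols with rate $r$ and count $f$ are then independent Poisson variables with means $\nu_r\pi_r(f)$.

Let $\mathcal E$ be the event that the nonzero counts form the multiset $\{f_1,\dots,f_k\}$. Let $B$ be the product of the factorials of the multiplicities in this multiset. Then
$$\Pr[\mathcal E\mid\boldsymbol\lambda]=L(\boldsymbol\lambda)/B,\qquad \Pr[\mathcal E]=\Lambda(\nu)/B.$$
By the independence just noted, the law of $\boldsymbol\lambda$ given $\mathcal E$ is the law of $\widehat{\boldsymbol\lambda}$. By Bayes' rule, this law has density $L/\Lambda(\nu)$ with respect to the prior. The set on which that density is below $\delta$ has posterior probability at most $\delta$. ∎

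*Proof of Theorem 2.3.* Compute $\widehat\nu$ by Lemma 10.2, and draw $\widehat{\boldsymbol\lambda}$ by Lemma 10.3. The expected number of symbols is polynomial in $n$.

Put $t_c=\sum_x\widehat\lambda_{x,c}$ and $\widehat p_c(x)=\widehat\lambda_{x,c}/t_c$. The case $t_c=0$ can occur only when $n_c=0$, and then $\widehat p_c$ is chosen arbitrarily. By (1), with probability at least $1-\delta$,
$$\widehat p(\psi)\ge\gamma_\psi L(\widehat{\boldsymbol\lambda})\ge\delta\,\gamma_\psi\Lambda(\widehat\nu)\ge\delta\,e^{-O(S^d)}\sup_pp(\psi).\qquad∎$$

## 11 Discussion

**Conclusion.** Exponential weights can be implemented by counting for unknown alphabets, as for unknown dependency graphs. For patterns, this gives a polynomial-time sequential estimator whose worst-case regret is optimal up to a constant. The same experts determine the order of the regret for hidden Markov sources, and drawing one distribution from the final weights gives an improved approximation to profile maximum likelihood. All three upper bounds rest on one nonnegative approximation of the Poisson kernel. Section 5 lists the questions that remain.
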